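# Asynchronous Stochastic Convex Optimization over Random Networks: A Short Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a network of agents that minimize a sum of convex functions using random communications, noisy subgradients and uncoordinated constant stepsizes. Touri, Nedić and Sundhar Ram proved a mean-square contraction theorem for this model, and derived from it asymptotic error bounds for strongly convex and for convex objectives. We give a short proof of all these results from Jensen's inequality, summed over the updating agents only. The strict case of this inequality is the contraction theorem. Applied to one suitably chosen convex function, the inequality gives a drift relation that contains both error bounds. No assumption is strengthened, and both bounds come out with smaller constants.**

***Index Terms*— convex optimization, asynchronous algorithms, random consensus, stochastic subgradients, Jensen's inequality.**

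## I. Introduction

A basic task for a network of agents is to minimize a sum of convex functions when each summand is private to one agent. In consensus-based methods [4], [5], an agent averages the estimates it receives and then takes a subgradient step. In an asynchronous method, only a random set of agents does so at each time. This complicates the analysis, because the same random matrix decides both whether an agent updates and which average it computes.

In this paper, we give a simpler proof of the results of Touri, Nedić and Sundhar Ram [10] on such a method. Their main results are two error bounds (Propositions 2 and 3), which rest on a contraction theorem (Theorem 1) and a disagreement estimate (Proposition 1). We prove all four under the same numbering, with any admissible contraction factor $\lambda$, including the smallest one.

Apart from [10], the closest works are the constant-stepsize analyses of particular protocols: gossip [6], broadcast [3], and gossip with random projections and smooth objectives [1]. General row-stochastic weights are treated in [2], where the stepsize diminishes and the contraction property is assumed. The recent analysis in [11] concerns a synchronous method with a fixed doubly stochastic matrix. We know of no other proof of the bounds of [10] in their full generality.

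The simplification has three aspects.

1. *Contraction is the strict case of Jensen's inequality.* The proof in [10] imports a variance estimate from [8], sorts the coordinates, and counts edges across cuts. None of these steps is needed.
2. *Idle agents never enter the computation.* In [10], they are added to the iterate relation and then compensated for, which produces an additional error term. We sum over the updating agents only, and that term does not arise.
3. *One drift relation gives both bounds.* The two separate derivations in [10] become two substitutions into the same lemma.

Several ingredients are borrowed. Estimating the disagreement first and the distance to a solution second is the plan of [4], [5]. The recursion in Proposition 1, the linearization at the solution in Proposition 2, and the treatment of unequal stepsizes follow [10]. Jensen's inequality summed over *all* agents appears in [10, Lemma 2] for the norm and its square, and in [9, Theorem 2] for general scalar convex functions. The non-strict part of our Lemma 1 is that inequality with the idle terms cancelled. Obtaining a spectral gap from an equality case is a familiar argument for Markov chains. Our contribution is to show that this one lemma, with the test function (10), carries the whole analysis.

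Section II sets up the model, and Section III proves the key lemma. Section IV treats the disagreement, Section V derives the error bounds, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection on $X$, $\mathbf 1$ for the all-ones vector, and $\chi_E$ for the indicator of an event $E$. The matrix $P=I-\frac1m\mathbf 1\mathbf 1^T$ is the orthogonal projection on $\mathbf 1^\perp$. Stochastic means row-stochastic. For a random matrix $Y$, we let $\|Y\|_{L^2}=(\mathsf E\sum_{i,j}Y_{ij}^2)^{1/2}$. The subscripts min and max denote extremes over the agents.

## II. Problem, Algorithm and Assumptions

The agents are the vertices $V=\{1,\dots,m\}$, $m\ge2$, of an undirected graph $(V,\mathcal E)$. They solve

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\quad\text{over } x\in X\subseteq\mathbb R^n. \tag{1}$$

### A. Asynchronous Optimization Algorithm

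Communication at time $k\ge1$ is described by a random stochastic matrix $W_k$. The updating agents form the set

$$U_k=\{i\in V\mid [W_k]_{ij}>0\text{ for some } j\ne i\}.$$

Starting from random points $x_{i,0}\in X$, the agents compute

$$v_{i,k}=\sum_{j=1}^m[W_k]_{ij}\,x_{j,k-1}, \tag{2}$$

$$x_{i,k}=\Pi_X\big[v_{i,k}-\alpha_i(g_{i,k}+\epsilon_{i,k})\chi_{\{i\in U_k\}}\big]. \tag{3}$$

Here $\alpha_i>0$ is the stepsize of agent $i$, the vector $g_{i,k}$ is a subgradient of $f_i$ at $v_{i,k}$, and $\epsilon_{i,k}$ is noise. Let $\mathscr F_k$ be the $\sigma$-algebra of the history through time $k$. The subgradient $g_{i,k}$ is determined by $(\mathscr F_{k-1},W_k)$.

### B. Assumptions

The model is that of [10].

*Assumption 1:* The set $X$ is nonempty, convex and compact, and every $f_i$ is convex on an open neighborhood of $X$.

*Assumption 2:* The graph is connected. Each $W_k$ is independent of $\mathscr F_{k-1}$ and is distributed as a fixed random stochastic matrix $W$ such that:

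(a) $W_{ii}>0$ almost surely for all $i$;

(b) $\mathsf E[W]$ is doubly stochastic;

(c) $\mathsf E[W_{ij}]>0$ whenever $\{i,j\}\in\mathcal E$.

*Assumption 3:* Almost surely on the event $\{i\in U_k\}$,

$$\mathsf E[\epsilon_{i,k}\mid\mathscr F_{k-1},W_k]=0,\qquad \mathsf E[\|\epsilon_{i,k}\|^2\mid\mathscr F_{k-1},W_k]\le\nu^2 .$$

By Assumption 1, problem (1) has a solution $x^*$, and some constant $C$ bounds the norms of all subgradients of all $f_i$ at points of $X$. Hence each $f_i$ is $C$-Lipschitz on $X$. All the points $v_{i,k}$ and $x_{i,k}$ lie in $X$. If $i\notin U_k$, then row $i$ of $W_k$ is row $i$ of the identity, so $x_{i,k}=v_{i,k}=x_{i,k-1}$.

Let $\gamma_i=\Pr(i\in U_k)$, which is positive by connectivity and (c). Let $N$ be an almost sure upper bound on $|U_k|$, and let $C_X$ be the diameter of $X$. We set

$$G=C+\nu,\qquad a=\min_i\gamma_i\alpha_i,\qquad \delta=\max_i\gamma_i\alpha_i-a,$$

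$$\varepsilon_0=G^2\sum_{i=1}^m\gamma_i\alpha_i^2+2m\delta CC_X .$$

## III. Preliminaries

We first recall the usual estimate for a projected step. Let $i\in U_k$, and let $z\in X$ be determined by $(\mathscr F_{k-1},W_k)$. Projecting on $X$ does not increase the distance to $z$. By Assumption 3, the vector $g_{i,k}+\epsilon_{i,k}$ has conditional mean $g_{i,k}$ and conditional second moment at most $C^2+\nu^2\le G^2$. Expanding the square therefore gives

$$\mathsf E[\|x_{i,k}-z\|^2\mid\mathscr F_{k-1},W_k]\le\|v_{i,k}-z\|^2-2\alpha_i g_{i,k}^T(v_{i,k}-z)+\alpha_i^2G^2. \tag{4}$$

Connectivity and properties (a)–(c) enter the remaining proofs only through the next lemma.

***Lemma 1:*** Let $W$ be as in Assumption 2, and let $U$ be its set of updating agents. Fix $u_1,\dots,u_m\in\mathbb R^n$ and put $v_i=\sum_jW_{ij}u_j$. Then, for every convex $\psi:\mathbb R^n\to\mathbb R$,

$$\mathsf E\sum_{i\in U}\psi(v_i)\le\sum_{i=1}^m\gamma_i\psi(u_i)=\mathsf E\sum_{i\in U}\psi(u_i).$$

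The inequality is strict if $\psi$ is strictly convex and the points $u_i$ are not all equal.

*Proof:* By Jensen's inequality in each row,

$$\sum_{i\in U}\psi(v_i)\le\sum_{j=1}^m\Big(\sum_{i\in U}W_{ij}\Big)\psi(u_j). \tag{5}$$

The rows outside $U$ agree with the identity, so $\sum_{i\in U}W_{ij}=\sum_{i=1}^mW_{ij}-\chi_{\{j\notin U\}}$. By (b), this has mean $1-(1-\gamma_j)=\gamma_j$, which proves the inequality.

If the points are not all equal, then $u_i\ne u_j$ for some edge $\{i,j\}$. By (a) and (c), with positive probability both $W_{ii}$ and $W_{ij}$ are positive. On that event $i\in U$, and (5) is strict when $\psi$ is strictly convex. ■

The lemma requires no independence between the event $\{i\in U\}$ and the point $v_i$. It requires only that all agents use the same function $\psi$.

## IV. Disagreement Estimate

The strict case of Lemma 1 gives the contraction theorem.

***Theorem 1:*** Let $W$ be as in Assumption 2, and let $D=W-\frac1m\mathbf 1\mathbf 1^TW=PW$. Then there is $\lambda\in[0,1)$ such that

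$$\mathsf E\|Dz\|^2\le\lambda\|z\|^2\qquad\text{for all } z\in\mathbb R^m. \tag{6}$$

*Proof:* If $z$ is a multiple of $\mathbf 1$, then $Dz=0$. Otherwise, Lemma 1 with $\psi(t)=t^2$ gives

$$\mathsf E\|Dz\|^2\le\mathsf E\|Wz\|^2=\|z\|^2+\mathsf E\sum_{i\in U}\big([Wz]_i^2-z_i^2\big)<\|z\|^2 .$$

Hence the maximum $\lambda$ of the quadratic form $\mathsf E\|Dz\|^2$ on the unit sphere is less than 1. ■

*Remark (not used below):* The explicit factor found in [10] is also easy to recover. For $\psi(t)=t^2$, the Jensen gap in row $\ell$ is the variance $\sum_{i<j}W_{\ell i}W_{\ell j}(z_i-z_j)^2$. With $H=\mathsf E[W^TW]$, this gives (cf. [8], [9])

$$\|z\|^2-\mathsf E\|Wz\|^2=\sum_{i<j}H_{ij}(z_i-z_j)^2 .$$

Let $\eta$ be the least $H_{ij}$ over edges with $i\ne j$. It is positive because $H_{ij}\ge\mathsf E[W_{ii}W_{ij}]$. Since $D\mathbf 1=0$, we may take $z\perp\mathbf 1$. Then $\Delta=\max_iz_i-\min_iz_i$ satisfies $\|z\|^2\le m\Delta^2$. By the Cauchy–Schwarz inequality along a path from a largest entry to a smallest one, the displayed sum is at least $\eta\Delta^2/(m-1)$. Thus (6) holds with $\lambda=1-\frac{\eta}{m(m-1)}$.

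From now on, $\lambda\in[0,1)$ is any number satisfying (6). Define

$$\bar y_k=\frac1m\sum_{i=1}^m x_{i,k},\qquad d_k=\Big(\sum_{i=1}^m\mathsf E\|x_{i,k}-\bar y_k\|^2\Big)^{1/2},\qquad \varepsilon_{\rm net}=\frac{\sqrt{mN}\,\alpha_{\max}G}{1-\sqrt\lambda}.$$

***Proposition 1:*** Under Assumptions 1–3, for all $k\ge0$,

$$\sum_{i=1}^m\mathsf E\|x_{i,k}-\bar y_k\|\le\sqrt m\,d_k\le b_k,\qquad\text{where } b_k=\sqrt m\,\lambda^{k/2}d_0+\varepsilon_{\rm net}. \tag{7}$$

*Proof:* The first inequality is Cauchy–Schwarz. Let $\mathbf x_k$ be the matrix with rows $x_{i,k}^T$, so that $d_k=\|P\mathbf x_k\|_{L^2}$. Since $PW_k\mathbf 1=0$,

$$P\mathbf x_k=(PW_k)P\mathbf x_{k-1}+P(\mathbf x_k-W_k\mathbf x_{k-1}).$$

The first term has $L^2$ norm at most $\sqrt\lambda\,d_{k-1}$, by (6) applied to each column conditionally on $\mathscr F_{k-1}$. The second has $L^2$ norm at most $\sqrt N\alpha_{\max}G$, by (4) with $z=v_{i,k}$, summed over $i\in U_k$. Thus $d_k\le\sqrt\lambda\,d_{k-1}+\sqrt N\alpha_{\max}G$, and iterating gives (7). ■

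## V. Error Estimates

Fix a solution $x^*$ of (1), and let $r_k=\sum_{i=1}^m\mathsf E\|x_{i,k}-x^*\|^2$. Both error bounds follow from one drift relation for $r_k$.

***Lemma 2:*** Let Assumptions 1–3 hold and let $s\in[0,\frac12]$. Suppose that $\phi_1,\dots,\phi_m$ are $C$-Lipschitz functions on $X$ with $\phi_i(x^*)=0$, and that

$$\alpha_i\,g^T(v-x^*)\ge s\|v-x^*\|^2+\alpha_i\phi_i(v) \tag{8}$$

for all $i\in V$, $v\in X$ and $g\in\partial f_i(v)$. Then, for all $k\ge1$,

$$r_k\le(1-2s\gamma_{\min})\,r_{k-1}-2a\,\mathsf E\sum_{i=1}^m\phi_i(\bar y_{k-1})+\varepsilon_0+2\gamma_{\max}\alpha_{\max}C\,b_{k-1}. \tag{9}$$

*Proof:* Condition on $\mathscr F_{k-1}$, which fixes the points $u_i=x_{i,k-1}$ and $y=\bar y_{k-1}\in X$. Since $2s\le1$, the function

$$\psi(u)=(1-2s)\|u-x^*\|^2+2\alpha_{\max}C\|u-y\| \tag{10}$$

is convex. For $i\in U_k$, apply (4) with $z=x^*$, then (8), and then $\phi_i(v_{i,k})\ge\phi_i(y)-C\|v_{i,k}-y\|$. This gives

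$$\mathsf E[\|x_{i,k}-x^*\|^2\mid\mathscr F_{k-1},W_k]\le\psi(v_{i,k})-2\alpha_i\phi_i(y)+\alpha_i^2G^2 .$$

Subtract $\|u_i-x^*\|^2$ and sum over $i\in U_k$, the only agents that move. Averaging over $W_k$ by Lemma 1, and then over the past, we obtain

$$\begin{aligned}
r_k-r_{k-1}&\le\mathsf E\sum_{i=1}^m\gamma_i\Big(\psi(u_i)-\|u_i-x^*\|^2-2\alpha_i\phi_i(y)+\alpha_i^2G^2\Big)\\
&\le-2s\gamma_{\min}r_{k-1}+2\gamma_{\max}\alpha_{\max}C\,b_{k-1}-2\,\mathsf E\sum_{i=1}^m\gamma_i\alpha_i\phi_i(y)+G^2\sum_{i=1}^m\gamma_i\alpha_i^2,
\end{aligned}$$

where the second line uses (10) and (7). Finally, $|\phi_i(y)|\le CC_X$ and $0\le\gamma_i\alpha_i-a\le\delta$. Hence $\gamma_i\alpha_i\phi_i(y)\ge a\phi_i(y)-\delta CC_X$, and (9) follows. ■

### A. Estimates for Iterates

As in [10], strong convexity of $f_i$ over $X$ with constant $\sigma_i>0$ is used in the form

$$(g-g')^T(x-x')\ge\sigma_i\|x-x'\|^2 \tag{11}$$

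for all $x,x'\in X$, $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$. We also use the standard optimality condition [7, Theorems 23.8 and 27.4], as does [10]. It states that, under Assumption 1, there are subgradients $p_i\in\partial f_i(x^*)$ with

$$\sum_{i=1}^m p_i^T(x-x^*)\ge0\qquad\text{for all } x\in X. \tag{12}$$

***Proposition 2:*** Let Assumptions 1–3 hold, and let each $f_i$ be strongly convex over $X$ with constant $\sigma_i>0$. Suppose that $s=\min_i\alpha_i\sigma_i\le\frac12$, and put $q=1-2s\gamma_{\min}$. Then

$$\limsup_{k\to\infty}\sum_{i=1}^m\mathsf E\|x_{i,k}-x^*\|^2\le\frac{\varepsilon_0+2\gamma_{\max}\alpha_{\max}C\,\varepsilon_{\rm net}}{1-q}.$$

*Proof:* Take $\phi_i(v)=p_i^T(v-x^*)$ in Lemma 2. Condition (8) follows from (11), and $\sum_i\phi_i\ge0$ on $X$ by (12). Therefore

$$r_k\le q\,r_{k-1}+\varepsilon_0+2\gamma_{\max}\alpha_{\max}C\,b_{k-1}.$$

We have $0\le q<1$, $r_k\le mC_X^2$ and $b_k\to\varepsilon_{\rm net}$. Taking the limit superior on both sides and rearranging proves the claim. ■

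Proposition 2 of [10] assumes $2\alpha_i\sigma_i<1$ for every $i$. Its bound has the same denominator, and its numerator is

$$\varepsilon_0+2m(1-\gamma_{\min})\Big(\max_i\alpha_i\sigma_i-\min_i\alpha_i\sigma_i\Big)C_X^2+2\alpha_{\max}C\,\varepsilon_{\rm net}.$$

The middle term is nonnegative and $\gamma_{\max}\le1$, so that result follows from ours. For gossip on a uniformly chosen edge of a regular graph, for example, $\gamma_{\max}=2/m$. A factor $\gamma_{\max}$ also appears in the bound of [1, Proposition 2] for gossip with smooth objectives.

### B. Estimate for Averaged Iterates

Without strong convexity, Lemma 2 controls the time averages $z_{i,t}=\frac1t\sum_{k=0}^{t-1}x_{i,k}$.

***Proposition 3:*** Under Assumptions 1–3, for every $i\in V$,

$$\limsup_{t\to\infty}\mathsf E[f(z_{i,t})]-f(x^*)\le\frac{\varepsilon_0}{2a}+\Big(\frac{\gamma_{\max}\alpha_{\max}}{a}+\sqrt m\Big)C\,\varepsilon_{\rm net}.$$

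*Proof:* Take $s=0$ and $\phi_j=f_j-f_j(x^*)$ in Lemma 2. Then (8) is the subgradient inequality, and (9) reads

$$\mathsf E[f(\bar y_k)]-f(x^*)\le\frac{r_k-r_{k+1}+\varepsilon_0}{2a}+\frac{\gamma_{\max}\alpha_{\max}}{a}\,C\,b_k .$$

Since $f$ is $mC$-Lipschitz on $X$, relation (7) gives

$$\mathsf E[f(x_{i,k})-f(\bar y_k)]\le mC\,d_k\le\sqrt m\,C\,b_k .$$

Add these two inequalities and average over $k=0,\dots,t-1$. By the convexity of $f$,

$$\mathsf E[f(z_{i,t})]-f(x^*)\le\frac{r_0}{2at}+\frac{\varepsilon_0}{2a}+\Big(\frac{\gamma_{\max}\alpha_{\max}}{a}+\sqrt m\Big)\frac Ct\sum_{k=0}^{t-1}b_k .$$

The claim follows because $b_k\to\varepsilon_{\rm net}$. ■

Proposition 3 of [10] is the same bound with the larger coefficient $\alpha_{\max}/a+m$ in front of $C\varepsilon_{\rm net}$, so it follows as well. The proof printed there uses the relation $\nabla f_i(x^*)^T(y-x^*)\ge f_i(y)-f_i(x^*)$, which reverses the subgradient inequality. The argument above avoids that step and confirms the stated result.

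## VI. Conclusion

We have derived the contraction theorem, the disagreement estimate and both error bounds of [10] from two lemmas. The first is Jensen's inequality over the updating agents, and the second applies it to the function (10). Only textbook facts are used without proof. The argument also removes the error term caused by unequal products $\alpha_i\sigma_i$ and gains a factor $\gamma_{\max}$ in the network term of the drift. In the convex bound, it lowers the coefficient $m$ to $\sqrt m$.

## References

[1] S. Lee and A. Nedić, *Asynchronous gossip-based random projection algorithms over networks*, arXiv:1304.1757, 2013.

[2] G. Morral, P. Bianchi, and G. Fort, *Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks*, arXiv:1410.6956, 2014.

[3] A. Nedić, *Asynchronous broadcast-based convex optimization over a network*, IEEE Transactions on Automatic Control **56** (2011), no. 6, 1337–1351.

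[4] A. Nedić and A. Ozdaglar, *Distributed subgradient methods for multi-agent optimization*, IEEE Transactions on Automatic Control **54** (2009), no. 1, 48–61.

[5] S. Sundhar Ram, A. Nedić, and V.V. Veeravalli, *Distributed stochastic subgradient projection algorithms for convex optimization*, arXiv:0811.2595, 2008.

[6] S. Sundhar Ram, A. Nedić, and V.V. Veeravalli, *Asynchronous gossip algorithm for stochastic optimization: Constant stepsize analysis*, Recent Advances in Optimization and its Applications in Engineering, Springer, 2010, pp. 51–60.

[7] R.T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.

[8] B. Touri and A. Nedić, *On ergodicity, infinite flow and consensus in random models*, arXiv:1001.1890, 2010.

[9] B. Touri and A. Nedić, *Product of random stochastic matrices*, arXiv:1110.1751, 2011.

[10] B. Touri, A. Nedić, and S. Sundhar Ram, *Asynchronous stochastic convex optimization over random networks: Error bounds*, Information Theory and Applications Workshop, 2010.

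[11] H. Wu, C. Yin, Y. Dai, and L. Wang, *Optimal last-iterate rates for the projected decentralized stochastic subgradient method*, arXiv:2611.11992, 2026.
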